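# A short proof of a stability criterion for first order maximizers in conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dür, Jargalsaikhan and Still proved that a nondegenerate first order maximizer of a linear conic program is stable under three assumptions: uniqueness of the maximizer is stable, nondegeneracy is stable, and the minimal face mapping of the dual cone is lower semicontinuous at the dual solution. We give a short proof that uses only separation, conic strong duality and compactness. It needs only the last of the three assumptions, and it shows that the growth constant is almost preserved.

## 1. Maximizers of order one

The order of a maximizer measures how fast the objective falls as one moves away from it within the feasible set. This note concerns order one, where the fall is linear, and its persistence under changes of the data.

Let $\mathcal K$ be a closed, convex, pointed cone with nonempty interior in the space $\mathcal S^k$ of symmetric matrices, and let $\mathcal K^*$ be its dual. An instance $Q=(A,B,c)$ consists of a linear map $A:\mathbb R^n\to\mathcal S^k$, a matrix $B\in\mathcal S^k$ and a vector $c\in\mathbb R^n$. It defines the programs

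$$(P)\quad \max\ c^Tx\quad\text{s.t.}\quad B-Ax\in\mathcal K,$$

$$(D)\quad \min\ \langle B,Y\rangle\quad\text{s.t.}\quad A^*Y=c,\ \ Y\in\mathcal K^*.$$

All norms are Euclidean, and $\bar X$ denotes the slack $B-A\bar x$ of a point $\bar x$.

**Definition 1.1.** A feasible point $\bar x$ is a *first order maximizer with constant $\gamma>0$* if

$$c^T(\bar x-x)\ge\gamma\|\bar x-x\|\qquad\text{for all feasible }x.$$

A first order maximizer of $\bar Q$ is *stable* if every instance near $\bar Q$ has a first order maximizer.

Such a point is the only maximizer. By convexity, requiring the inequality only near $\bar x$ gives the same notion.

For $X\in\mathcal K$ and $Y\in\mathcal K^*$, the *complementary face* of $X$ and the *minimal face* of $Y$ are

$$J^\Delta(X)=\{Z\in\mathcal K^*\mid\langle X,Z\rangle=0\},\qquad G(Y)=\{Z\in\mathcal K^*\mid Y-tZ\in\mathcal K^*\text{ for some }t>0\}.$$

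A feasible point $\bar x$ is *nondegenerate* if $A^*$ is injective on $\operatorname{span}J^\Delta(\bar X)$. The *Slater condition* says that $B-Ax^0\in\operatorname{int}\mathcal K$ for some $x^0$.

First order solutions of semi-infinite programs are characterized in [Fis91, GLT95], and their stability is treated in [Nür85, HT98]. Dür, Jargalsaikhan and Still [DJS15] showed that these stability criteria are too restrictive for conic programs, and found a conic replacement. We quote their work with the numbering of [Jar15, Chapter 4].

**Theorem 1.2** ([Jar15, Theorem 4.27]). *Let $\bar x$ be a nondegenerate first order maximizer of $\bar Q$, with dual solution $\bar Y$. Suppose that $G$ is lower semicontinuous at $\bar Y$, and that all instances near $\bar Q$ have a unique maximizer, which is nondegenerate. Then $\bar x$ is stable.*

Their proof, the only earlier one we know, translates the semi-infinite characterization into rank conditions and derives strict complementarity. It obtains convergence of solutions from parametric semi-infinite programming. It then verifies the rank conditions for the perturbed instances by counting dimensions.

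We keep their plan of letting the dual solutions converge and then applying lower semicontinuity. However, we apply it to a single point of $G(\bar Y)$ rather than to the dimension of this face. That point is a dual solution for a tilted objective, and it gives the growth inequality directly. The rank conditions, strict complementarity and semi-infinite theory are then unnecessary, as is the hypothesis on nearby instances.

The result is Theorem 3.4. Its proof rests only on Lemmas 2.1, 2.2 and 3.3. The remaining statements are by-products.

## 2. First order solutions and their multipliers

A *multiplier* of a feasible point $x$ is a matrix $Y\in J^\Delta(B-Ax)$ with $A^*Y=c$. We use the conic duality theorem [BN01, Section 2.4] in the following form:

> *Under the Slater condition, every maximizer of $(P)$ has a multiplier, and its multipliers are exactly the optimal solutions of $(D)$.*

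Two observations follow from the definitions. First, if $X\in\mathcal K$, then

$$Y\in J^\Delta(X)\quad\Longrightarrow\quad G(Y)\subseteq J^\Delta(X),\tag{2.1}$$

because $0\le\langle X,Y-tZ\rangle=-t\langle X,Z\rangle\le0$ for $Z\in G(Y)$ and suitable $t>0$. Second, if $x$ and $z$ are feasible and $Z\in J^\Delta(B-Ax)$, then

$$(A^*Z)^T(x-z)=\langle B-Az,Z\rangle\ge0.\tag{2.2}$$

In particular, a feasible point that has a multiplier is a maximizer.

The first lemma is standard.

**Lemma 2.1.** *If $\bar x$ is a nondegenerate maximizer, then the Slater condition holds and $\bar x$ has exactly one multiplier.*

**Proof.** If the Slater condition fails, separation gives $0\ne W\in\mathcal K^*$ with $\langle B-Ax,W\rangle\le0$ for all $x\in\mathbb R^n$. Then $A^*W=0$ and $W\in J^\Delta(\bar X)$, contrary to nondegeneracy. So a multiplier exists. It is unique because $A^*$ is injective on $J^\Delta(\bar X)$. $\square$

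A first order maximizer stays optimal when the objective is tilted slightly. This idea goes back to Polyak [Pol87]; see also [Dom26, Theorem 2.2]. Part (a) below is its known dual form [Fis91, GLT95]. Part (b) follows by averaging two opposite tilts.

**Lemma 2.2.** *Assume the Slater condition. Let $\bar x$ be a first order maximizer with constant $\gamma$, and let $\|v\|\le\gamma$.*

*(a) We have $c-v\in A^*J^\Delta(\bar X)$.*

*(b) If $\bar x$ has only one multiplier $\bar Y$, then $c-v\in A^*G(\bar Y)$.*

**Proof.** For feasible $x$ we have $(c\pm v)^T(\bar x-x)\ge(\gamma-\|v\|)\|\bar x-x\|\ge0$. Thus $\bar x$ maximizes both objectives $c\pm v$, and duality gives $Y_\pm\in J^\Delta(\bar X)$ with $A^*Y_\pm=c\pm v$. This proves (a).

The mean $\frac12(Y_++Y_-)$ is a multiplier for $c$, so in (b) it equals $\bar Y$. Hence $\bar Y-\frac12Y_-=\frac12Y_+\in\mathcal K^*$, which means $Y_-\in G(\bar Y)$. $\square$

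These lemmas also recover the characterizations in [Jar15, Theorem 4.9(1) and Corollary 4.13], which are not needed later.

**Corollary 2.3.** *(a) A feasible point $\bar x$ with $c\in\operatorname{int}A^*J^\Delta(\bar X)$ is a first order maximizer. Under the Slater condition the converse holds.*

*(b) A nondegenerate maximizer $\bar x$ with multiplier $\bar Y$ is of first order if and only if $\dim G(\bar Y)=n$. In that case strict complementarity holds, that is, $\bar Y\in\operatorname{ri}J^\Delta(\bar X)$.*

**Proof.** (a) Let $A^*J^\Delta(\bar X)$ contain the closed ball of radius $\gamma$ about $c$. Given a feasible $x\ne\bar x$, choose $Z\in J^\Delta(\bar X)$ with $A^*Z=c-\gamma(\bar x-x)/\|\bar x-x\|$. Then (2.2) reads $c^T(\bar x-x)\ge\gamma\|\bar x-x\|$. The converse is Lemma 2.2(a).

(b) By (2.1) and nondegeneracy, $\dim G(\bar Y)\le\dim J^\Delta(\bar X)\le n$. If $\bar x$ is of first order, Lemma 2.2(b) forces equality throughout, so $\bar Y\in\operatorname{ri}G(\bar Y)\subseteq\operatorname{ri}J^\Delta(\bar X)$. Conversely, if $\dim G(\bar Y)=n$, then $A^*$ maps $\operatorname{span}G(\bar Y)$ isomorphically onto $\mathbb R^n$. Hence $c=A^*\bar Y\in\operatorname{int}A^*G(\bar Y)$, and (a) applies. $\square$

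## 3. Stability under perturbation of the data

We begin with the necessary condition of [Jar15, Theorem 4.23]. The perturbation in the proof is the one used there.

**Proposition 3.1.** *Assume the Slater condition, and let $\bar x$ be a stable first order maximizer. Then every exposed face $F$ of $\mathcal K^*$ that contains a multiplier of $\bar x$ has dimension at least $n$.*

**Proof.** Write $F=J^\Delta(S)$ with $S\in\mathcal K$, and replace $B$ by $B+\varepsilon S$ with $\varepsilon>0$. The Slater condition persists and $\bar x$ stays feasible. Its complementary face becomes $J^\Delta(\bar X)\cap F$, which still contains a multiplier. So $\bar x$ is still a maximizer, and by stability it is of first order for small $\varepsilon$. By Lemma 2.2(a), $A^*F$ contains a ball. $\square$

The sufficient condition involves the following property, studied for compact convex sets in [Pap77]. We state it in its equivalent sequential form.

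**Definition 3.2.** The mapping $G$ is *lower semicontinuous at $\bar Y\in\mathcal K^*$* if, whenever $Y_\nu\to\bar Y$ in $\mathcal K^*$ and $Z\in G(\bar Y)$, there are $Z_\nu\in G(Y_\nu)$ with $Z_\nu\to Z$.

We also need the solutions of perturbed instances to exist and converge. Results of this kind are standard (see [BS00]). The homogeneous primal–dual system of Goldman and Tucker [GT56] gives both facts at once.

**Lemma 3.3.** *Let $\bar Q=(\bar A,\bar B,\bar c)$ satisfy the Slater condition and have a unique maximizer $\bar x$. Let $Q_\nu=(A_\nu,B_\nu,c_\nu)\to\bar Q$. Then, along a subsequence, $Q_\nu$ has a maximizer $x_\nu$ with a multiplier $Y_\nu$ such that $x_\nu\to\bar x$ and $Y_\nu$ converges to a multiplier of $\bar x$.*

**Proof.** A Slater point $x^0$ of $\bar Q$ is also one of $Q_\nu$ for large $\nu$. For these $\nu$, the system

$$\tau\ge0,\quad \tau B_\nu-A_\nu w\in\mathcal K,\quad W\in\mathcal K^*,\quad A_\nu^*W=\tau c_\nu,\quad c_\nu^Tw\ge\langle B_\nu,W\rangle\tag{3.1}$$

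has a nonzero solution $(w,W,\tau)$. Indeed, if $Q_\nu$ has a maximizer $x_\nu$, take $(x_\nu,Y_\nu,1)$, where $Y_\nu$ is a multiplier. Otherwise the closed convex set of feasible $x$ with $c_\nu^Tx\ge c_\nu^Tx^0$ is unbounded, and we take $(d,0,0)$, where $d\ne0$ is a recession direction of this set.

Scale these solutions to norm one. A subsequence converges to a nonzero solution $(w,W,\tau)$ of (3.1) for the data $\bar Q$. Suppose that $\tau=0$. Then $\bar A^*W=0$, so

$$\bar c^Tw\ge\langle\bar B,W\rangle=\langle\bar B-\bar Ax^0,W\rangle\ge0.$$

Since $\bar x+w$ is feasible, uniqueness gives $w=0$. Then $W\in\mathcal K^*$ is orthogonal to an interior point of $\mathcal K$, so $W=0$ as well, a contradiction.

Thus $\tau>0$. Hence the chosen solutions are eventually of the first kind, and $(x_\nu,Y_\nu)\to(w/\tau,W/\tau)$. The limit is a feasible point of $\bar Q$ together with a multiplier, so $w/\tau=\bar x$. $\square$

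We can now prove the main result, which contains Theorem 1.2.

**Theorem 3.4.** *Let $\bar x$ be a nondegenerate first order maximizer of $\bar Q$ with constant $\gamma$, and let $G$ be lower semicontinuous at its multiplier $\bar Y$. Then, for each $0<\gamma'<\gamma$, every instance sufficiently near $\bar Q$ has a first order maximizer with constant $\gamma'$. In particular, $\bar x$ is stable.*

**Proof.** Suppose that $Q_\nu\to\bar Q$ and that no $Q_\nu$ has a first order maximizer with constant $\gamma'$. By Lemmas 2.1 and 3.3, we may assume that $Q_\nu$ has a maximizer $x_\nu$ with a multiplier $Y_\nu\to\bar Y$. By supposition, $Q_\nu$ has a feasible point $z_\nu\ne x_\nu$ with

$$c_\nu^Tu_\nu<\gamma',\qquad\text{where }u_\nu=\frac{x_\nu-z_\nu}{\|x_\nu-z_\nu\|}.$$

Along a subsequence, $u_\nu$ tends to a unit vector $u$, and $\bar c^Tu\le\gamma'$.

Lemma 2.2(b) gives $Z\in G(\bar Y)$ with $\bar A^*Z=\bar c-\gamma u$. Lower semicontinuity gives $Z_\nu\in G(Y_\nu)$ with $Z_\nu\to Z$. By (2.1) we have $Z_\nu\in J^\Delta(B_\nu-A_\nu x_\nu)$, so (2.2) yields $(A_\nu^*Z_\nu)^Tu_\nu\ge0$. In the limit,

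$$0\le(\bar c-\gamma u)^Tu\le\gamma'-\gamma<0,$$

a contradiction. $\square$

Stable uniqueness is now part of the conclusion. Stable nondegeneracy can fail under our hypotheses, as the next example shows. So Theorem 3.4 covers strictly more instances than Theorem 1.2.

**Example 3.5.** Identify $\mathcal S^2$ with $\mathbb R^3$, and let $\mathcal K^*$ be generated by the vectors $(1,r,r^2)$ with $r\in\{0,1,\frac12,\frac13,\dots\}$. Take $n=1$, $Ax=(x,0,0)$, $B=(0,0,1)$ and $c=1$.

The feasible set is $\{x\le0\}$, so $\bar x=0$ is a first order maximizer. Its complementary face is the ray through $\bar Y=(1,0,0)$, so it is nondegenerate. This ray is also $G(\bar Y)$. Since $G(Y)$ always contains the ray through $Y$, the mapping $G$ is lower semicontinuous at $\bar Y$. Theorem 3.4 therefore applies.

Now replace $B$ by $(0,-s-t,1)$, where $s=1/j$ and $t=1/(j+1)$ with $j$ large. The constraints become $x+st\le(r-s)(r-t)$ for all the above $r$. At the maximizer $x=-st$, the complementary face contains both $(1,s,s^2)$ and $(1,t,t^2)$. Since $n=1$, this maximizer is degenerate.

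For semidefinite programs the semicontinuity assumption always holds. This gives [Jar15, Corollary 4.28] with nondegeneracy in place of genericity.

**Corollary 3.6.** *If $\mathcal K=\mathcal S^k_+$, every nondegenerate first order maximizer is stable.*

**Proof.** Here $G(Y)$ consists of the positive semidefinite matrices whose range lies in that of $Y$. Thus any $Z\in G(\bar Y)$ can be written as $\bar YW\bar Y$ with $W\succeq0$. If $Y_\nu\to\bar Y$ in $\mathcal S^k_+$, then $Y_\nu WY_\nu$ lies in $G(Y_\nu)$ and tends to $Z$. So $G$ is lower semicontinuous, and Theorem 3.4 applies. $\square$

## 4. First order solutions of the dual

As in [Jar15, Section 4.3], the dual can be treated by writing it in primal form. First order minimizers are defined as in Definition 1.1, with the sign of the objective reversed. Put $m=\dim\mathcal S^k$.

**Corollary 4.1.** *Let $\bar A$ be injective with $n<m$, and let $\bar Y$ be a first order minimizer of the dual of $\bar Q$ such that*

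$$\operatorname{range}\bar A\cap\operatorname{span}\{X\in\mathcal K\mid\langle X,\bar Y\rangle=0\}=\{0\}.\tag{4.1}$$

*Then exactly one feasible primal slack $\bar X$ is orthogonal to $\bar Y$. If the minimal face mapping of $\mathcal K$ is lower semicontinuous at $\bar X$, then the dual of every instance near $\bar Q$ has a first order minimizer.*

**Proof.** Fix an isomorphism $\bar N:\mathbb R^{m-n}\to\ker\bar A^*$. For $Q$ near $\bar Q$, put

$$C=A(A^*A)^{-1}c,\qquad N=\big(I-A(A^*A)^{-1}A^*\big)\bar N.$$

Both depend continuously on $Q$, and $N$ is an isomorphism onto $\ker A^*$. Substituting $Y=C+Ny$ turns $(D)$ into

$$\max\ -(N^*B)^Ty\quad\text{s.t.}\quad C+Ny\in\mathcal K^*.$$

This is a program of type $(P)$ for the cone $\mathcal K^*$. Since $\ker N^*=\operatorname{range}A$, its multipliers are the feasible primal slacks orthogonal to $Y$, and its nondegeneracy at $\bar Y$ is (4.1). Now apply Lemma 2.1 and Theorem 3.4. $\square$
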